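\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathtt{T}}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\begin{document}

\title{Reliable inference for median regression with many predictors:\\
statistical and computational limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a confidence interval for one coefficient of a median regression reliable if it is valid whenever the errors are independent with conditional median zero. We find how short a reliable interval can be when the $n$ observations on $p$ predictors in fact follow the Gaussian linear model. For $p\le n/\log^3n$ the answer, in the worst case over the coefficients, is $n^{-1/2}+(p/n)^{3/4}$ up to logarithms. So, up to logarithms, the classical condition $p^3/n\to0$ is necessary for any reliable method to achieve root-$n$ length. For polynomial time methods the answer changes. Linear programming delivers length $\sqrt{p\log n/n}$. If $p$ is a fixed power of $n$ and the continuous learning with errors problem is hard, no polynomial time method improves on this by a power of $p$. Both of our intervals are valid in finite samples for arbitrary predictors. Their length guarantees hold under regularity conditions that allow thick tailed predictors and heteroskedasticity.
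\end{abstract}

\section{Introduction}

Take an outcome $Y_1$ and $p$ predictors $Z_1$, and write $X_1=(1,Z_1\T)\T$. I will study the median predictive regression
\begin{equation}\label{model}
Y_1=X_1\T\beta+U_1,\qquad \Pr(U_1\le0\,|\,Z_1)=1/2,\qquad \beta=(\beta_0,\ldots,\beta_p)\T .
\end{equation}
The aim is a confidence interval for a single coefficient $\beta_i$, based on $n$ observations. After relabelling, $i=0$ (the intercept) or $i=1$ (a slope).

\citet{Shephard} argued that the usual intervals lack credibility in financial economics, because they lean on conditions which thick tailed data may fail. He proposed dividing each term of the loss function by $\|X_j\|_2$, and moving from the mean to the median when the errors may have no variance. For the median his estimator is
\begin{equation}\label{shep}
\arg\min_b\ \sum_{j=1}^n\|X_j\|_2^{-1}\,|Y_j-X_j\T b| ,
\end{equation}
a reweighting of the estimator of \citet{KB}. It is computed by a linear program. The accompanying inference is asymptotic, holds $p$ fixed, and needs conditions on the density of $U_1$.

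The natural end point of that programme is an interval whose coverage rests on (\ref{model}) and independence alone. Call such an interval \emph{reliable}. It should also be short when the data happen to be well behaved, and it should be computable. This paper determines how far these three demands are compatible.

Length is judged at the friendliest benchmark, where $Z_1\sim N(0,I_p)$, the error is an independent $N(0,1)$, and $\beta$ is unknown. The shortest attainable lengths are
\begin{align}
\text{among all reliable intervals:}\qquad & \frac1{\sqrt n}+\Big(\frac pn\Big)^{3/4},\label{rate1}\\
\text{among those computable in polynomial time:}\qquad & \sqrt{\frac pn}.\label{rate2}
\end{align}
Statement (\ref{rate1}) holds up to powers of $\log n$, for $p\le n/\log^3n$. Statement (\ref{rate2}) holds up to a factor $p^{\epsilon}$ for any $\epsilon>0$, when $n=\lceil p^\nu\rceil$ for a fixed $\nu>1$. Its lower bound assumes that the continuous learning with errors problem is hard. That assumption follows from the standard conjecture that approximating shortest vectors in lattices is hard for quantum computers. Everything else in the paper is unconditional.

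Three conclusions follow.

If $p\log n=o(n^{1/3})$, reliability has no statistical cost. I construct an interval which has the stated coverage in finite samples. Under regularity conditions it is, to first order, no longer than the Wald interval around (\ref{shep}).

If $p\ge n^{1/3}\log^3n$ and $p=o(n)$, no reliable interval has root-$n$ length. Conditions of the form $p^3/n\to0$ have long appeared as sufficient conditions in the theory of quantile regression. Up to logarithms they are necessary for every reliable method.

Under the hardness assumption, the short interval cannot be computed efficiently, and neither can any substitute. This is so even if $p=n^{0.01}$. A reliable interval for one coefficient, produced in polynomial time, must be nearly as wide as a joint confidence region for all $p+1$ coefficients.

The lower bounds make no use of thick tails or outliers. They apply to any interval that is merely asymptotically valid, uniformly over error densities lying within an arbitrarily small distance of the normal density.

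The rest of the paper is organized as follows. Section \ref{sect:lit} explains the two rates in the simplest case and reviews the literature. Section \ref{sect:def} defines two intervals and proves their coverage. Section \ref{sect:length} bounds their lengths. Section \ref{sect:lower} has the lower bounds, which are the main results. Section \ref{sect:conc} concludes. The longer proofs are in the Appendix.

\section{Why one coefficient is hard, and the literature}\label{sect:lit}

The difficulty is already visible when the target is the intercept and the errors are i.i.d., independent of Gaussian predictors. Then $\beta_0$ is the median of $Y_1-Z_1\T\beta_{1:p}$. Write $\rho=\sqrt{p/n}$. I make seven points. The first three are informal, and the Appendix turns them into proofs.

\subsection{Where the rates come from}

First, estimating the slopes adds noise of size $\rho$ to every residual. Now multiply the normal density by a ripple of relative height $a$, with wavelength a little below $\rho$. The ripple moves the median by about $a\rho$, and it leaves the mean essentially where it was. In the residuals it is blurred away.

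Second, the ripple could still be found by searching for slopes that bring it into focus. A search in $p$ dimensions produces spurious log likelihood gains of order $p$. A ripple confined to a window of width $\rho$ gives a true gain of order $na^2\rho$. It therefore stays hidden if $a\approx\rho^{1/2}$, and the median then moves by $\rho^{3/2}=(p/n)^{3/4}$. This is (\ref{rate1}).

Third, if the ripple is a pure sine wave, the search amounts to solving noisy linear equations modulo the wavelength. That is a lattice problem. A polynomial time method then misses the ripple even when $a$ is close to order one, so the median can move by nearly $\rho$ undetected. This is (\ref{rate2}).

\subsection{Relation to earlier work}

Fourth, the exponent $3/4$ is familiar from the remainder in the linear expansion of a sample quantile \citep{Bahadur,Kiefer}. Bounds on the corresponding regression remainder give asymptotic normality when, roughly, $p^3/n\to0$. See \citet{Welsh}, \citet{HeShao} and, for the quantile process, \citet{BCCF}. \citet{HPTZ} relax the growth condition by smoothing the loss, under smoothness assumptions on the density. These are sufficient conditions for particular estimators. I know of no earlier lower bound of the form (\ref{rate1}) or (\ref{rate2}). The recent work of \citet{Duchi} and \citet{GCC} concerns a different target, the coverage of future outcomes.

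Fifth, finite sample confidence regions based on the signs of the errors are due to \citet{CHJ} and \citet{CD}. Intervals for one coefficient are obtained by projecting them. Projection is conservative, and the regions are not convex. My constructions combine known devices. Comparing a loss with its value at an estimate from a separate subsample follows \citet{WRB} and \citet{TK}. Testing only within a preliminary confidence region follows \citet{BB}, and using an orthogonalized score for that test follows \citet{CZ}. What is added is the reduction to linear programs and the length bounds for growing $p$.

Sixth, \citet{CaiGuo} showed in sparse regression that validity over a large model can force long intervals in a small one. The phenomenon here is similar, although the mechanism is different. Continuous learning with errors was introduced by \citet{BRST}. It was used to prove hardness of agnostic learning by \citet{DKR} and \citet{Tiegel}. In the present problem the regression must be correctly specified, so its outcomes carry linear information about the very coefficients that need to stay secret. Lemma \ref{lem:lift} deals with this. It adapts two ideas from lattice cryptography, the convolution sampler of \citet{Peikert} and the Gaussian decomposition of \citet{BD}.

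\subsection{Comparing the median to least squares}

Seventh, neither barrier arises if the errors are known to be conditionally symmetric. Split the sample into $B$ blocks, where $2^{1-B}\le\alpha$, and report the range of the $B$ least squares estimates of $\beta_i$ \citep{HulC}. Given blocks of full rank, the estimates are independent and symmetric about $\beta_i$, so the coverage is at least $1-\alpha$. At the Gaussian benchmark the length is $O_p(n^{-1/2})$ whenever $p=o(n)$. Thus (\ref{rate1}) and (\ref{rate2}) are the price of making the median the estimand while allowing it to differ from the mean.

\section{Two reliable intervals for $\beta_i$}\label{sect:def}

Write $U_j=Y_j-X_j\T\beta$. Coverage needs only the following.

\begin{assumption}[Median restriction]\leavevmode
\begin{enumerate}
\item[A1.] Given $(Z_1,\ldots,Z_n)$, the errors $U_1,\ldots,U_n$ are independent, and each is at most zero with probability $1/2$.
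\end{enumerate}
\end{assumption}

Choose a positive weight function $w$ and set
\[
G_j=w(X_j)X_j,\qquad Y_j^*=w(X_j)Y_j,\qquad V_j=w(X_j)U_j .
\]
The two leading choices are $w=1$ and Shephard's $w(x)=\sqrt{p+1}/\|x\|_2$. Let $\sgn(u)=1$ for $u>0$ and $\sgn(u)=-1$ otherwise. Let $e_i$ be the unit vector that selects $\beta_i$, and let $\|\cdot\|_\op$ be the spectral norm. Fix $\alpha\in(0,1/2)$, take $n\ge20$, and put
\[
m=\lceil n/\log n\rceil,\qquad h=\sqrt{p/m},\qquad J=\{2m+1,\ldots,n\},\qquad N=n-2m .
\]
The first $2m$ observations supply a pilot estimate and a kernel matrix in the style of \citet{Powell}:
\[
\widetilde\beta\in\arg\min_b\sum_{j=1}^m|Y_j^*-G_j\T b|,\qquad
\widehat D=\frac1{2hm}\sum_{j=m+1}^{2m}G_jG_j\T\,1_{|Y_j^*-G_j\T\widetilde\beta|\le h}.
\]
Set $\widehat c=\widehat D^{-1}e_i$, or $\widehat c=0$ if $\widehat D$ is singular. The remaining observations supply
\[
S(b)=\sum_{j\in J}|Y_j^*-G_j\T b|,\qquad T(b)=\sum_{j\in J}\widehat c\T G_j\,\sgn(Y_j-X_j\T b).
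\]

\begin{definition}
Let
\[
\mathcal C=\big\{b:\ S(b)\le S(\widetilde\beta)+\lambda\|b-\widetilde\beta\|_\infty\big\},\qquad
\lambda^2=2(p+1)\log(n/\alpha)\,\Big\|\sum_{j\in J}G_jG_j\T\Big\|_\op .
\]
Let $q$ be the $(1-\alpha+\alpha/n)$-quantile of $|\sum_{j\in J}\widehat c\T G_j\varepsilon_j|$, where the $\varepsilon_j$ are independent fair signs and the data are held fixed. Define $I_{LP}$ and $I_*$ as the smallest closed intervals containing, respectively,
\[
\{b_i:\ b\in\mathcal C\}\qquad\text{and}\qquad\{b_i:\ b\in\mathcal C,\ |T(b)|\le q\}.
\]
\end{definition}

Write $|I|$ for the length of an interval $I$, with $|\emptyset|=0$.

\begin{theorem}\label{thm:cover}
Under A1, both $I_{LP}$ and $I_*$ contain $\beta_i$ with probability at least $1-\alpha$, conditionally on the predictors. Given $\widetilde\beta$ and $\lambda$, the interval $I_{LP}$ is found by solving $4(p+1)$ linear programs.
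\end{theorem}

\noindent\textbf{Proof.} Condition on all predictors and on the first $2m$ outcomes. The $\varepsilon_j=\sgn(U_j)$, $j\in J$, are then independent fair signs. As $|V_j-t|\ge|V_j|-\varepsilon_jt$ for all $t$,
\[
S(\beta)\le S(\widetilde\beta)+\sum_{j\in J}\varepsilon_jG_j\T(\widetilde\beta-\beta).
\]
By Hoeffding's inequality, with probability at least $1-\alpha/n$ the last sum is at most
\[
\Big[2\log(n/\alpha)\sum_{j\in J}\{G_j\T(\widetilde\beta-\beta)\}^2\Big]^{1/2}\le\lambda\|\widetilde\beta-\beta\|_\infty ,
\]
in which case $\beta\in\mathcal C$. Also $\Pr(|T(\beta)|>q)\le\alpha-\alpha/n$. This proves coverage.

The set $\mathcal C$ is the union of the $2(p+1)$ polyhedra $\{b:S(b)\le S(\widetilde\beta)\pm\lambda(b_l-\widetilde\beta_l)\}$, $l=0,\ldots,p$. Minimizing or maximizing $b_i$ over one of them is a linear program. QED.

\section{Lengths of the two intervals}\label{sect:length}

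The next conditions affect length only. If they fail, the intervals still cover. The constant $\kappa\ge1$ does not depend on $n$ or $p$.

\begin{assumption}[Regular sampling]\leavevmode
\begin{enumerate}
\item[B1.] The pairs $(Z_j,Y_j)$ are i.i.d.\ and obey (\ref{model}). For all unit vectors $u$, $\E\exp\{(u\T G_1)^2/\kappa\}\le2$.
\item[B2.] Given $X_1$, the weighted error $V_1$ has a density $f(v|X_1)$. For some $M=M(X_1)$ with $\E M^{4/3}\le\kappa$, and all $v$,
\[
f(v|X_1)\le M,\qquad |f(v|X_1)-f(0|X_1)|\le M|v|^{1/2}.
\]
\item[B3.] The smallest eigenvalue of $D=\E[f(0|X_1)G_1G_1\T]$ is at least $1/\kappa$.
\end{enumerate}
\end{assumption}

Define
\[
\varsigma^2=\tfrac14\,e_i\T D^{-1}\E[G_1G_1\T]D^{-1}e_i .
\]
This is the usual asymptotic variance of the weighted least absolute deviation estimator of $\beta_i$. Let $z$ be the $(1-\alpha/2)$-quantile of $N(0,1)$, so the Wald interval has length $2z\varsigma/\sqrt n$.

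\begin{theorem}\label{thm:length}
Assume B1--B3, and let $n\to\infty$ with $1\le p\le n/\log^3n$. Then
\begin{align*}
|I_{LP}|&=O_p\Big\{\Big(\frac{p\log n}n\Big)^{1/2}\Big\},\\
|I_*|&\le\frac{2z\varsigma+o_p(1)}{\sqrt n}+O_p\Big\{\Big(\frac{p\log n}n\Big)^{3/4}\Big\}.
\end{align*}
Both statements are uniform over $\beta$ and over all laws obeying B1--B3 with the same $\kappa$.
\end{theorem}

\noindent\textbf{Proof.} Given in the Appendix.

\medskip
If $p\log n=o(n^{1/3})$, the last term is $o_p(n^{-1/2})$. Then $I_*$ has finite sample coverage and is, to first order, no longer than the Wald interval.

\begin{example}
The Gaussian benchmark satisfies B1--B3 with $w=1$.
\end{example}

\begin{example}
Let $Z_1=L\Theta$, where $\Theta$ is uniform on the sphere of radius $\sqrt p$ and $L\ge1$ is an independent volatility with a fixed law. Let $U^0\sim N(0,1)$ be independent of both. With Shephard's weights, $w(X_1)\le1$ and $1\le w(X_1)L\le\sqrt2$, so B1 holds whatever the tails of $L$. If $U_1=LU^0$, then B2 and B3 hold with a constant $M$, and the predictors need no moments at all. If $U_1=U^0$, they hold with $M=L^{3/2}$, provided $\E L^2<\infty$.
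\end{example}

\section{Limits on all intervals}\label{sect:lower}

Write $\varphi$ for the standard normal density, and $P_\beta$ for the Gaussian benchmark with coefficients $\beta$. Fix any $\eta\in(0,1/4]$, however small.

\begin{definition}
For $0\le s\le1$, let $\mathcal N_s$ be the set of i.i.d.\ laws obeying (\ref{model}) in which $Z_1\sim N(0,I_p)$ and the conditional density of $U_1$ is $\varphi+g$, where
\[
|g(u)|\le\eta,\qquad|g(u)-g(v)|\le\eta|u-v|^s\qquad\text{for all }u\ne v .
\]
The function $g$ may depend on $Z_1$. A possibly randomized interval $I$ is \emph{valid on} $\mathcal N_s$ if
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal N_s}P(\beta_i\in I)\ge1-\alpha .
\]
\end{definition}

Every reliable interval is valid on every $\mathcal N_s$.

\subsection{The statistical limit}

\begin{theorem}\label{thm:stat}
Let $1/2\le s\le1$, $p\to\infty$ and $p/n\to0$. If $I$ is valid on $\mathcal N_s$, then
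\[
\liminf_{n\to\infty}\ \sup_\beta\ P_\beta\Big(|I|\ge\frac{(p/n)^{(1+s)/2}}{\log^2n}\Big)\ge1-2\alpha .
\]
Further, with no condition on $p$, $\liminf_n\sup_\beta P_\beta(|I|\ge\epsilon/\sqrt n)\ge1-2\alpha-\epsilon$ for every $\epsilon>0$.
\end{theorem}

\noindent\textbf{Proof.} Given in the Appendix.

\medskip
The case $s=1/2$, together with Theorems \ref{thm:cover} and \ref{thm:length}, gives (\ref{rate1}). For an equivariant interval, the law of $|I|$ does not depend on $\beta$, so the supremum can be dropped.

\begin{remark}
Assuming a Lipschitz density moves the lower bound but does not remove it. With $s=1$, root-$n$ length is impossible once $p\ge\sqrt n\log^3n$ and $p=o(n)$.
\end{remark}

\subsection{The computational limit}

The continuous learning with errors problem in dimension $k$ asks an algorithm to examine independent pairs $(y_j,t_j)$, with $y_j\sim N(0,I_k)$ and $t_j\in[0,1)$. It must decide between two cases. In the first, $t_j$ is uniform and independent of $y_j$. In the second, for an unknown unit vector $u$,
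\begin{equation}\label{clwe}
t_j=\sqrt k\,u\T y_j+\zeta_j\pmod 1,\qquad \zeta_j\sim N(0,1/50)\text{ independent of }y_j .
\end{equation}

\begin{assumption}[Hardness]\leavevmode
\begin{enumerate}
\item[C1.] No randomized algorithm, with running time and sample size polynomial in $k$, decides between these cases with error probability tending to zero uniformly in $u$.
\end{enumerate}
\end{assumption}

\citet{BRST} prove the following. Suppose their frequency parameter is at least $2\sqrt k$, their noise parameter lies in $(0,1)$, and the ratio of the two is polynomially bounded. Then a polynomial time algorithm for this decision problem yields polynomial time quantum algorithms for the worst case lattice problems GapSVP and SIVP, with polynomial approximation factors. In their normalization, (\ref{clwe}) has frequency $\sqrt{2\pi k}$ and noise $\sqrt{2\pi/50}$. So C1 holds unless such quantum algorithms exist. As is customary in that literature, I count arithmetic on reals and draws from standard distributions as elementary operations.

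\begin{theorem}\label{thm:comp}
Assume C1. Fix $\nu>1$ and $0<\epsilon<1/2$, and let $p\to\infty$ with $n=\lceil p^\nu\rceil$. Then no interval $I$ computable in randomized polynomial time is valid on $\mathcal N_0$ and satisfies
\begin{equation}\label{short}
\liminf_{p\to\infty}\ \inf_\beta\ P_\beta\Big(|I|<p^{-\epsilon}\sqrt{p/n}\Big)>2\alpha .
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} Given in the Appendix.

\medskip
Together with the results for $I_{LP}$, this gives (\ref{rate2}). For $\nu>3$, the interval $I_*$ has length of order $n^{-1/2}$, while polynomial time methods lose a factor of nearly $\sqrt p$. In particular, under C1, any polynomial time Wald, rank score or bootstrap interval that has root-$n$ length at the benchmark fails to be valid on $\mathcal N_0$.

\begin{remark}
Both theorems apply to point estimators. Write $\Delta$ for the length threshold in either theorem. Apply the theorem with $\alpha=1/3$ to the interval of radius $\Delta/3$ around the estimator. It follows that no estimator, of the kind the theorem covers, is within $\Delta/3$ of $\beta_i$ with probability $2/3$ throughout the relevant class. Conversely, $\mathcal N_{1/2}$ satisfies B1--B3 with $w=1$, and the midpoint of $I_*$ is within $|I_*|$ of $\beta_i$ whenever $I_*$ covers. Hence for $p\le n/\log^3n$, (\ref{rate1}) is also the minimax rate in probability for estimating $\beta_i$ over $\mathcal N_{1/2}$, up to logarithms.
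\end{remark}

\begin{remark}
For the intercept, the proofs use only errors that are i.i.d.\ and independent of the predictors. For a slope, the error law depends on that one predictor alone. In both cases the error densities are positive and analytic, with Gaussian tails.
\end{remark}

\section{Conclusions}\label{sect:conc}

An interval for one median regression coefficient can be valid in finite samples without any condition on the predictors or on the error densities. In regular models with fewer than about $n^{1/3}$ predictors, this costs nothing to first order. With more predictors, the best length at the Gaussian benchmark is about $(p/n)^{3/4}$.

Computation is the tighter constraint. Fitting a median regression takes one linear program. But if $p$ grows as a power of $n$ and C1 holds, then no polynomial time method can reliably locate one coefficient much more precisely than $\sqrt{p/n}$. To report a shorter interval, a researcher has to assume more, such as symmetry of the errors or a quantitative bound on the smoothness of their density.

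I have treated only the median. The upper and lower bounds in (\ref{rate1}) differ by logarithmic factors, and I have not tuned the two intervals for moderate sample sizes.

\section{Appendix}

Throughout, $\ell=\log n$, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes constants that depend at most on $\kappa$ and $\alpha$.

\subsection{Proof of Theorem \ref{thm:length}}

Two standard inequalities are needed. They are stated here for convenience.

\emph{Bernstein's inequality} \citep[Theorem 2.10]{BLM}. Suppose the $\xi_j$ are independent and $\sum_j\E|\xi_j|^r\le r!\,vc^{r-2}/2$ for all integers $r\ge2$. Then $|\sum_j(\xi_j-\E\xi_j)|\le\sqrt{2vt}+ct$ with probability at least $1-2e^{-t}$.

\emph{A maximal inequality} \citep[Corollary 5.1]{CCK}. Let a class $\mathcal F$ have envelope $F$. Suppose that, for every finitely supported law $Q$ and $0<\epsilon\le1$, it is covered by $(A_0/\epsilon)^v$ balls of $L^2(Q)$ radius $\epsilon\|F\|_{Q,2}$, where $A_0\ge e$ and $v\ge1$. Suppose $\sup_{g\in\mathcal F}\E g^2\le\sigma^2\le\E F^2$, and put $L_0=\log\{A_0(\E F^2)^{1/2}/\sigma\}$. Then, for $N$ i.i.d.\ observations,
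\begin{equation}\label{cck}
\E\sup_{g\in\mathcal F}\Big|\sum_{j}(g_j-\E g)\Big|\le C\Big\{\sqrt{Nv\sigma^2L_0}+vL_0\big(\E\max_jF_j^2\big)^{1/2}\Big\}.
\end{equation}

By B1, B2 and H\"older's inequality, for unit vectors $u$ and $r\ge1$,
\begin{equation}\label{mom}
\E[M|u\T G_1|^r]\le(\E M^{4/3})^{3/4}(\E|u\T G_1|^{4r})^{1/4}\le C(Cr)^{r/2}.
\end{equation}
Products involving two unit vectors are handled by $|x|^a|y|^b\le|x|^{a+b}+|y|^{a+b}$. By B2,
\begin{equation}\label{cdf}
\big|\Pr(V_1\le v|X_1)-\tfrac12-f(0|X_1)v\big|\le M|v|^{3/2}.
\end{equation}
Write $\delta=b-\beta$ and $\widetilde\delta=\widetilde\beta-\beta$. Note that $h^2\sim p\ell/n$ and $h\ell\le1$.

\medskip\noindent\emph{Step 1: the size of $\mathcal C$.} For a subsample of size $k\in\{m,N\}$, let $Q_k(\delta)$ be the average of $|V_j-G_j\T\delta|-|V_j|$. By (\ref{mom}) and (\ref{cdf}),
\[
\E Q_k(\delta)=2\,\E\int_0^{G_1\T\delta}\big\{\Pr(V_1\le v|X_1)-\tfrac12\big\}\,\mathrm dv=\delta\T D\delta+O(\|\delta\|^{5/2}).
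\]
Fix $A\ge1$ and put $r=Ah$. For large $n$, B3 and (\ref{mom}) give $\|\delta\|^2/(2\kappa)\le\E Q_k(\delta)\le C\|\delta\|^2$ on $\|\delta\|\le r$. Symmetrization and the contraction inequality give
\[
\E\sup_{\|\delta\|\le r}|Q_k(\delta)-\E Q_k(\delta)|\le\frac{4r}k\,\E\Big\|\sum_j\varepsilon_jG_j\Big\|\le Cr\sqrt{p/k}\le Crh .
\]
So with probability at least $1-C/A$ this supremum is at most $r^2/(4\kappa)$. On that event $Q_k\le Cr^2$ inside the ball and $Q_k\ge r^2/(4\kappa)$ on its boundary. As $Q_k$ is convex and $Q_k(0)=0$,
\begin{equation}\label{growth}
Q_k(\delta)\ge Ah\|\delta\|/(4\kappa)\qquad\text{for all }\|\delta\|\ge Ah .
\end{equation}
Taking $k=m$ shows $\|\widetilde\delta\|=O_p(h)$. Taking $k=N$ then shows $Q_N(\widetilde\delta)\le O_p(h^2)$.

The unit sphere has a $1/4$-net with at most $9^{p+1}$ points. The spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. Bernstein's inequality and B1 therefore give $\|\sum_{j\in J}G_jG_j\T\|_\op=O_p(n)$, so $\lambda/N=O_p(h)$. Hence there is a $\Xi=O_p(1)$ such that every $b\in\mathcal C$ obeys
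\[
Q_N(\delta)\le Q_N(\widetilde\delta)+(\lambda/N)(\|\delta\|+\|\widetilde\delta\|)\le\Xi h(h+\|\delta\|).
\]
If (\ref{growth}) holds and some $b\in\mathcal C$ has $\|\delta\|\ge Ah$, then $\Xi\ge A/(8\kappa)$. This has small probability when $A$ is large. Thus
\begin{equation}\label{local}
\sup_{b\in\mathcal C}\|b-\beta\|=O_p(h),
\end{equation}
which proves the claim for $I_{LP}$.

\medskip\noindent\emph{Step 2: the matrix $\widehat D$.} Condition on the first $m$ observations, and suppose $\|\widetilde\delta\|\le Ah$. From now on constants may depend on $A$. For a unit vector $u$, let $\xi_j=(u\T G_j)^21_{|V_j-G_j\T\widetilde\delta|\le h}$. By B2 and (\ref{mom}),
\[
\Big|\frac{\E\xi_j}{2h}-u\T Du\Big|\le\E\big[(u\T G_j)^2M(h+|G_j\T\widetilde\delta|)^{1/2}\big]\le Ch^{1/2},
\]
and $\E\xi_j^r\le2h\,\E[M(u\T G_j)^{2r}]\le h\,r!\,C^r$. Apply Bernstein's inequality on the net, with $t$ a large multiple of $p$. Since $p/m=h^2$,
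\begin{equation}\label{Dhat}
\|\widehat D-D\|_\op=O_p\Big(h^{1/2}+\sqrt{\frac p{mh}}+\frac p{mh}\Big)=O_p(h^{1/2}).
\end{equation}
By B3, $\|\widehat c-D^{-1}e_i\|=o_p(1)$.

\medskip\noindent\emph{Step 3: linearizing $T$.} Condition on the first $2m$ observations, and suppose $\|\widehat c\|\le2\kappa$. Consider the functions
\[
g_\delta(G,V)=\widehat c\T G\,\{\sgn(V-G\T\delta)-\sgn(V)\},\qquad\|\delta\|\le Ah,
\]
with envelope $F=1+2|\widehat c\T G|$. The sets $\{V\le G\T\delta\}$ form a VC class of dimension at most $p+2$. Multiplying by a fixed function preserves the uniform covering bound, so it holds with $v\le Cp$ and an absolute $A_0$. Also
\[
\E g_\delta^2\le4\,\E[(\widehat c\T G)^2M|G\T\delta|]\le Ch,\qquad \E\max_jF_j^2\le C\ell .
\]
Use (\ref{cck}) with $\sigma^2=Ch$, so that $L_0\le C\ell$. The resulting bound is $C(\sqrt{nph\ell}+p\ell^{3/2})$, which is at most $Cnh^{3/2}$ because $h\ell\le1$.

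By (\ref{mom}) and (\ref{cdf}), $\E g_\delta=-2\widehat c\T D\delta+O(h^{3/2})$. By (\ref{Dhat}),
\[
\widehat c\T D\delta=\delta_i+\widehat c\T(D-\widehat D)\delta=\delta_i+O_p(h^{3/2}),
\]
uniformly on the ball. Combining these facts with (\ref{local}),
\[
\sup_{b\in\mathcal C}\big|T(b)-T(\beta)+2N(b_i-\beta_i)\big|=O_p(nh^{3/2}).
\]
Two points of $\mathcal C$ with $|T|\le q$ have values of $T$ at most $2q$ apart. Hence
\begin{equation}\label{len}
|I_*|\le q/N+O_p(h^{3/2}).
\end{equation}

\medskip\noindent\emph{Step 4: the critical value.} Write $c_j=\widehat c\T G_j$. For each $\epsilon>0$ there is a $C_\epsilon$ such that, for large $n$,
\[
q\le(z+\epsilon)\Big(\sum_{j\in J}c_j^2\Big)^{1/2}+C_\epsilon\max_{j\in J}|c_j| .
\]
This follows from the Berry--Esseen theorem when $\max_j|c_j|/(\sum_jc_j^2)^{1/2}$ is small, and from Hoeffding's inequality otherwise. By B1, $\max_j|c_j|=O_p(\sqrt\ell)$. By Chebyshev's inequality and Step 2, $\sum_jc_j^2=4N\varsigma^2+o_p(n)$. As $N/n\to1$ and $\varsigma\le C$, (\ref{len}) gives the claim for $I_*$. QED.

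\subsection{Two lemmas for the lower bounds}

Take an integer $K\ge1$ and a period $0<H\le\ell^{-1/2}$. Define
\[
\psi(u)=\frac1K\sum_{l=K}^{2K-1}\sin(\omega_lu),\qquad\omega_l=\frac{2\pi l}H,\qquad\omega=\omega_K .
\]
Then $\psi$ is odd and $H$-periodic, with $|\psi|\le1$ and $|\psi'|\le2\omega$. The first lemma uses $\psi$ to move the median of the normal law.

\begin{lemma}\label{lem:ripple}
Suppose $\omega\ge100$ and $\omega|\mu|\le1/20$. There is a number $a(\mu)$, with $|a(\mu)|\le3\omega|\mu|$, such that $\varphi\{1+a(\mu)\psi\}$ is a density with median $\mu$. The recentered density
\[
f_\mu(u)=\varphi(u+\mu)\{1+a(\mu)\psi(u+\mu)\}
\]
has median zero, and $g=f_\mu-\varphi$ satisfies, for $0\le s\le1$,
\[
|g(u)|\le C\omega|\mu|,\qquad|g(u)-g(v)|\le C\omega^{1+s}|\mu|\,|u-v|^s .
\]
\end{lemma}

\noindent\textbf{Proof.} Integrating by parts twice,
\[
\Big|\int_\mu^\infty\varphi(u)\sin(\omega_lu)\,\mathrm du-\frac{\varphi(\mu)\cos(\omega_l\mu)}{\omega_l}\Big|
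\le\frac{|\varphi'(\mu)|+\int|\varphi''|}{\omega_l^2}\le\frac2{\omega_l^2}.
\]
Here $100\le\omega_l<2\omega$ and $\varphi(\mu)\cos(\omega_l\mu)\ge0.38$. So $\Psi(\mu)=\int_\mu^\infty\varphi\psi\ge1/(6\omega)$. Let $\Phi$ be the normal distribution function and put
\[
a(\mu)=\{\Phi(\mu)-1/2\}/\Psi(\mu).
\]
Then $|a(\mu)|\le3\omega|\mu|\le3/20$. The function $\varphi\{1+a(\mu)\psi\}$ is positive, and it integrates to one because $\psi$ is odd. Its mass above $\mu$ is $1-\Phi(\mu)+a(\mu)\Psi(\mu)=1/2$.

Finally, $|g|\le C\omega|\mu|$ and $|g'|\le C\omega^2|\mu|$. So $|g(u)-g(v)|\le C\omega|\mu|\min(1,\omega|u-v|)$, and $\min(1,x)\le x^s$. QED.

\medskip
Let $d=p-1$. Let $W_j\in\mathbb R^d$ hold predictors $2,\ldots,p$ of observation $j$, and let $W$ be the $n\times d$ matrix with rows $W_j\T$. The regressor of interest, $X_{j,i}$, is either $1$ or a standard normal variable independent of $W_j$. Consider $\Delta\ge0$ and $s\in[0,1]$ such that
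\begin{equation}\label{small}
\omega^{1+s}\Delta\sqrt\ell\to0 .
\end{equation}
As $\omega\ge2\pi\sqrt\ell\to\infty$, Lemma \ref{lem:ripple} applies to all $|\mu|\le2\Delta\sqrt\ell$ once $n$ is large. Put $a_j=a(\Delta X_{j,i})$ if $|X_{j,i}|\le2\sqrt\ell$, and $a_j=0$ otherwise. I now define two experiments. In both, the $Z_j$ are i.i.d.\ $N(0,I_p)$.

\emph{The regression experiment $\overline P_\Delta$.} Set $\beta_i=\Delta$ and $\beta_{1-i}=0$, and draw $\gamma=(\beta_2,\ldots,\beta_p)\T$ from $N(0,I_d)$. Given the predictors, draw the $U_j$ independently, from $f_{\Delta X_{j,i}}$ if $|X_{j,i}|\le2\sqrt\ell$ and from $\varphi$ otherwise. Observe $(Z_j,Y_j)_{j\le n}$.

By Lemma \ref{lem:ripple} and (\ref{small}), for large $n$ the law $\overline P_\Delta$ is a mixture of members of $\mathcal N_s$ with $\beta_i=\Delta$. The law $\overline P_0$ is a mixture of Gaussian benchmarks with $\beta_i=0$.

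\emph{The periodic experiment $\overline Q_\Delta$.} Put $\sigma^2=1/(18n)$ and draw $\xi\sim N(0,\sigma^2I_d)$. Given $\xi$ and the predictors, draw $R_j\in[0,H)$ independently, with densities
\[
H^{-1}\{1+a_j\psi(r-W_j\T\xi)\}.
\]
Observe $(Z_j,R_j)_{j\le n}$. Under $\overline Q_0$ the $R_j$ are uniform and independent of the predictors.

The second lemma converts the periodic experiment into the regression experiment without using $\xi$.

\begin{lemma}\label{lem:lift}
Suppose $p/n\to0$ and (\ref{small}) holds. There is a randomized map from $(Z_j,R_j)_{j\le n}$ to $(Z_j,Y_j)_{j\le n}$, not depending on $\Delta$, under which the image of $\overline Q_\Delta$ is within $o(1)$ of $\overline P_\Delta$ in total variation. It runs in time polynomial in $n$ and $1/H$.
\end{lemma}

\noindent\textbf{Proof.} With probability $1-o(1)$, both $\|W\|_\op\le3\sqrt n$ and $\max_j|X_{j,i}|\le2\sqrt\ell$. Condition on predictors with these properties; for other predictors the map may return anything. Then
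\[
\Sigma=I_n-\sigma^2WW\T\succeq I_n/2 .
\]
The map has three steps.
\begin{enumerate}
\item Draw $B\sim N(0,\Sigma-I_n/2)$.
\item For each $j$ independently, draw $R_j^*$ from the set $R_j+H\mathbb Z$, giving the point $r$ probability proportional to $\exp\{-(r-B_j)^2\}$.
\item Draw $\gamma_0\sim N(0,I_d)$ and return $Y=W\gamma_0+R^*$.
\end{enumerate}

By Poisson summation and $H^{-2}\ge\ell$, uniformly in $t$,
\[
H\sum_{l\in\mathbb Z}\pi^{-1/2}e^{-(t+lH)^2}=1+2\sum_{l\ge1}e^{-\pi^2l^2/H^2}\cos(2\pi lt/H)=1+O(n^{-9}).
\]
As $\psi$ has period $H$, the Lebesgue density of $R_j^*$ given $(\xi,B)$ is therefore
\[
\{1+O(n^{-9})\}\ \pi^{-1/2}e^{-(r-B_j)^2}\,\{1+a_j\psi(r-W_j\T\xi)\}.
\]
Multiply over $j$ and integrate out $B$. The Gaussian factors combine into the $N(0,\Sigma)$ density. Put $E=R^*-W\xi$. It follows that, relative to the product measure $N(0,\sigma^2I_d)\otimes N(0,\Sigma)$, the pair $(\xi,R^*)$ has density
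\[
\{1+O(n^{-8})\}\prod_{j=1}^n\{1+a_j\psi(E_j)\}.
\]
Under that product measure, $E$ is centered Gaussian with covariance $\Sigma+\sigma^2WW\T=I_n$. Hence the actual law of $E$ is within $O(n^{-8})$, in total variation, of the law with independent coordinates having densities $\varphi(1+a_j\psi)$. This is the law of $(\Delta X_{j,i}+U_j)_{j\le n}$ under $\overline P_\Delta$.

Now $Y=W(\gamma_0+\xi)+E$. Given $(\xi,E)$, the vector $\gamma_0+\xi$ has law $N(\xi,I_d)$, which is within $\|\xi\|/2$ of $N(0,I_d)$. Since $\E\|\xi\|\le\sigma\sqrt d\to0$, replacing $\gamma_0+\xi$ by an independent $N(0,I_d)$ vector changes the law of $Y$ by $o(1)$. This proves the approximation.

For the running time, restrict step 2 to points within distance $n$ of $B_j$. That changes the law by $o(1)$ and leaves $O(n/H)$ candidates. QED.

\medskip
Both remaining proofs use the following observation. Let $I$ be valid on $\mathcal N_s$, assume (\ref{small}), and write $\pi_n=\inf_\beta P_\beta(|I|<\Delta)$. An interval that contains $0$ and is shorter than $\Delta$ cannot contain $\Delta$. Therefore
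\begin{equation}\label{test}
\overline P_0(\Delta\notin I)\ge\pi_n-\alpha-o(1),\qquad \overline P_\Delta(\Delta\notin I)\le\alpha+o(1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:stat}}

Take
\[
H=\ell^{-1/2},\qquad K=\lceil\sqrt{n/d}\,\rceil,\qquad\Delta=(p/n)^{(1+s)/2}\ell^{-2}.
\]
Then $\omega=2\pi K\sqrt\ell\le C\sqrt{n\ell/p}$. So $\omega^{1+s}\Delta\sqrt\ell\le C\ell^{-1/2}$, and (\ref{small}) holds.

Let $\mathcal L$ be the likelihood ratio of $\overline Q_\Delta$ to $\overline Q_0$, and let $\xi'$ be an independent copy of $\xi$. For $R$ uniform on $[0,H)$, orthogonality of the harmonics gives
\[
\E\psi(R-x)=0,\qquad \E\{\psi(R-x)\psi(R-x')\}=\frac1{2K^2}\sum_{l=K}^{2K-1}\cos\{\omega_l(x-x')\}.
\]
The amplitude $a_1$ is independent of $W_1$, and $\E\cos(W_1\T v)=e^{-\|v\|^2/2}$. Hence
\begin{align*}
\E_{\overline Q_0}\mathcal L^2&=\E\Big[1+\frac{\E a_1^2}{2K^2}\sum_{l=K}^{2K-1}e^{-\omega_l^2\|\xi-\xi'\|^2/2}\Big]^n\\
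&\le\E\exp\big\{\Lambda e^{-\omega^2\|\xi-\xi'\|^2/2}\big\},\qquad \Lambda=\frac{n\,\E a_1^2}{2K}.
\end{align*}
By Lemma \ref{lem:ripple}, $\E a_1^2\le9\omega^2\Delta^2$. As $s\ge1/2$,
\[
\Lambda\le18\pi^2nK\ell\Delta^2\le Cp/\ell^3 .
\]
Now $\|\xi-\xi'\|^2$ has the law of $2\sigma^2\chi^2_d$, and Chernoff's bound gives $\Pr(\chi_d^2<d/2)\le e^{-d/16}$. Outside that event,
\[
\omega^2\|\xi-\xi'\|^2/2\ \ge\ 2\pi^2K^2\ell\sigma^2d\ \ge\ \pi^2\ell/9\ \ge\ \ell .
\]
So
\[
\E_{\overline Q_0}\mathcal L^2\le e^{\Lambda/n}+e^{\Lambda-d/16}\to1 .
\]
The total variation distance between $\overline Q_\Delta$ and $\overline Q_0$ therefore tends to zero. By Lemma \ref{lem:lift}, so does the distance between $\overline P_\Delta$ and $\overline P_0$. Then (\ref{test}) forces $\pi_n\le2\alpha+o(1)$, which is the first claim.

For the second claim, compare $P_0$ with $P_{\Delta e_i}$, where now $\Delta=\epsilon/\sqrt n$. Their Kullback--Leibler divergence is $\epsilon^2/2$, so their total variation distance is at most $\epsilon/2$. The inequalities (\ref{test}) hold for this pair too, giving $\pi_n\le2\alpha+\epsilon/2+o(1)$. QED.

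\subsection{Proof of Theorem \ref{thm:comp}}

Suppose such an interval $I$ exists. I use it to contradict C1. Given the dimension $k$, set
\[
p=\lceil k^{2/\epsilon}\rceil,\qquad n=\lceil p^\nu\rceil,\qquad K=1,\qquad H=\sigma\sqrt{d/(2k)},\qquad\Delta=p^{-\epsilon}\sqrt{p/n}.
\]
Both $n$ and $1/H$ are polynomial in $k$. For large $k$ we have $d>k$ and $H\le k^{-1/2}\le\ell^{-1/2}$. Here $\psi(r)=\sin(2\pi r/H)$ and $\omega\le C\sqrt{nk/p}$. So $\omega\Delta\sqrt\ell\le Cp^{-3\epsilon/4}\sqrt\ell\to0$, and (\ref{small}) holds with $s=0$.

Put $c_0=\E\cos(2\pi\zeta_1)=e^{-\pi^2/25}$, which exceeds $1/2$. Given $n$ pairs $(y_j,t_j)$, do the following.
\begin{enumerate}
\item Extend each $y_j$ to $\bar y_j\in\mathbb R^d$ by appending independent standard normal coordinates. Draw one uniformly distributed orthogonal $d\times d$ matrix $O$, and set $W_j=O\bar y_j$.
\item Draw the first predictor $Z_{j,1}\sim N(0,1)$ independently, and compute $a_j$.
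\item Draw one $\chi\sim\chi_d^2$, and set $\theta=\sigma\{\max(\chi-d/2,0)\}^{1/2}$.
\item Draw $\zeta_j'\in[0,H)$ independently, with density $H^{-1}\{1+(a_j/c_0)\psi(r)\}$. This is a density because $|a_j|\le3/20$. Set
\[
R_j=Ht_j+\theta\,\bar y_{j,k+1}+\zeta_j'\pmod H .
\]
\end{enumerate}
The $a_j$ are ratios of one dimensional integrals. They can be computed to accuracy $n^{-2}$ in polynomial time, and that error changes the joint law by $o(1)$.

If the $t_j$ are uniform and independent of the $y_j$, then $(Z_j,R_j)_{j\le n}$ has law $\overline Q_0$.

Suppose instead that (\ref{clwe}) holds. Define $\xi=O\,(H\sqrt k\,u\T,\theta,0,\ldots,0)\T$. Then
\[
R_j=W_j\T\xi+H\zeta_j+\zeta_j'\pmod H .
\]
Given $(O,\theta)$, the $W_j$ are i.i.d.\ standard normal vectors, so they are independent of $\xi$. The direction of $\xi$ is uniform and independent of its length. Moreover
\[
\|\xi\|^2=H^2k+\theta^2=\sigma^2\max(\chi,d/2).
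\]
So the law of $\xi$ does not depend on $u$, and it is within $e^{-d/16}$ of $N(0,\sigma^2I_d)$. Since $\zeta_j$ is symmetric, the density of $H\zeta_j+\zeta_j'$ modulo $H$ is
\[
H^{-1}\big[1+(a_j/c_0)\,\E\sin\{2\pi(r/H-\zeta_j)\}\big]=H^{-1}\{1+a_j\psi(r)\}.
\]
Hence the law of $(Z_j,R_j)_{j\le n}$ is within $o(1)$ of $\overline Q_\Delta$, for every $u$.

Now apply the map of Lemma \ref{lem:lift}, compute $I$, and record whether $\Delta\notin I$. By (\ref{short}), there is a constant $c>0$ with $\pi_n\ge2\alpha+4c$ for all large $k$. By (\ref{test}), for large $k$ the recorded event has probability at least $\alpha+3c$ in the uniform case. Under (\ref{clwe}) it has probability at most $\alpha+c$, for every $u$.

Repeat the whole procedure on $k$ fresh batches of pairs. Declare the uniform case if the event occurs in more than a fraction $\alpha+2c$ of them. By Hoeffding's inequality the error probability is at most $e^{-2c^2k}$. The running time and the sample size are polynomial in $k$. This contradicts C1. QED.

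\end{document}
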